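# Contextual Inverse Optimization: Beating Gradient Descent Takes Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online contextual inverse optimization, a decision-maker repeatedly acts under an unknown linear cost in $\mathbb R^d$ and afterwards sees only an action that was optimal. Gradient descent stores one vector and has regret $O(\sqrt T)$. The known policies with logarithmic or bounded regret store at least the equivalent of a $d\times d$ matrix. We prove that this storage is necessary. For every $\delta>0$ and every horizon polynomial in $d$, any deterministic policy with $d^{2-\delta}$ bits of memory has regret $\Omega(\sqrt T)$. For every $\eta>0$, even $d^2/\operatorname{polylog}T$ bits leave regret at least $T^{1/2-\eta}$ for deterministic policies, and at least $T^{1/2-\eta}/d$ for randomized ones. The bounds use two actions per period and place no restriction on the form or running time of the policy. It follows that the Perceptron's mistake bound is optimal among deterministic learners with subquadratic memory. It also follows that gradient descent is optimal for convex feasibility among randomized algorithms with subquadratic memory.

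## 1 Introduction

A learner can often see what an expert decided without seeing what any decision was worth. Online inverse optimization models this by letting the expert minimize a fixed, unknown linear cost over feasible sets that change arbitrarily. The learner acts first and is charged its suboptimality under the true cost.

Two kinds of policy are known. Bärmann et al. (2017, 2018) update a single vector and obtain regret $O(\sqrt T)$. Besbes, Fonseca and Lobel (2021) showed that regret logarithmic in $T$ is possible if one also tracks the shape of the remaining uncertainty, which they represent by an ellipsoidal cone. They asked how far the dependence on the dimension can be improved, and what impossibility results hold.

Without resource limits, the minimax regret is now known to be $\Theta(\sqrt d)$ (Sakaue, 2026b; Gupta et al., 2026). Much recent work has gone into making the fast policies cheaper, yet all of them keep order $d^2$ numbers or more. With a million features, a vector takes megabytes and a matrix takes terabytes. Can a sketch, a low-rank model, or any other compressed summary of the past retain some of the improvement over $\sqrt T$?

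### 1.1 Main contributions

We show that it cannot. For deterministic policies and horizons polynomial in $d$, the minimax regret behaves as follows.

| Bits kept between periods | Minimax regret |
|---|---|
| from order $d\ln(dT)$ up to $d^{2-\delta}$ | $\Theta(\sqrt T)$ |
| up to $d^2/(\ln T)^{K(\eta)}$ | at least $T^{1/2-\eta}$ |
| order $d^2\ln(dT)$ | $O(d\ln T)$ |

The upper bounds are known, up to rounding (Proposition 1). The lower bounds are our contribution (Theorem 2 and Corollary 1), and the second one extends to horizons as long as $\exp(d^{\Omega(1)})$. Theorem 3 treats arbitrary randomized policies against instances drawn in advance. It gives the same exponent of $T$ and loses one factor of $d$.

The proof has two parts. First, we construct a stream of vectors in a hidden subspace such that, for $T$ periods, no small-memory algorithm finds a unit vector orthogonal to the current vectors to accuracy about $T^{-1/2}$ (Theorem 1). Second, we show that an accurate policy yields such a vector even if the policy never forms an estimate of the cost. This uses convex separation for deterministic policies and Fourier analysis for randomized ones.

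**Structure of the paper.** Section 2 gives the model, and Section 3 analyzes the stream. Sections 4 and 5 treat deterministic and randomized policies. Section 6 draws consequences for related problems, and Section 7 lists what remains open. All proofs are in Appendix A.

### 1.2 Related Literature

After the $O(d^4\ln T)$ bound of Besbes et al. (2021), regret $O(d\ln T)$ was obtained by Gollapudi et al. (2021), and more cheaply by Sakaue et al. (2025) and Sakaue (2026a). Dewasurendra (2026) and Cai et al. (2026) proved $O(d)$. Sakaue (2026b) proved the optimal $O(\sqrt d)$, and Gupta et al. (2026) attained it deterministically in polynomial time. See also arXiv:2612.23967 on quadratic overhead per round. The known lower bound is $\Omega(\sqrt d)$ (Sakaue et al., 2025), and we know of none that accounts for memory.

Quadratic memory barriers in learning go back to Raz (2016). Over the reals, Dagan, Kur and Shamir (2019) show that finding an approximate null vector or a linear separator in one pass can take $\Omega(d^2)$ bits. For noiseless Gaussian regression with limited memory, Sharan, Sidford and Valiant (2019) and OpenAI (2026) prove sample lower bounds that are doubly logarithmic and logarithmic in the inverse accuracy, respectively.

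The closest work concerns the memory–query tradeoff in convex optimization posed by Woodworth and Srebro (2019). It was studied by Marsden et al. (2022), Blanchard, Zhang and Jaillet (2023), and Chen and Peng (2023). Blanchard (2024) considers finding a point of a set that contains a ball of radius $\gamma$, using a separation oracle and $d^{1+\alpha}$ bits. Up to factors polynomial in $d$, he proves query lower bounds of $\gamma^{-2(1-\alpha)/(1+1.01\alpha)+o(1)}$ for deterministic algorithms and $\gamma^{-2(1-4\alpha)+o(1)}$ for randomized ones. These match gradient descent when memory is nearly linear. Corollary 2 gives the exponent $2$ for every $\alpha<1$, including for randomized algorithms.

Several ideas below come from this literature. Probing a hidden subspace with smaller subspaces, resampled on nested time scales, is due to Blanchard (2024). Lemma 1 is a form of the principle of Marsden et al. (2022) that each independent approximate null vector costs order $d$ bits. Running one memory state on many independent challenges is close in spirit to the encoding argument of Chen and Peng (2023). Extracting a subspace from large Fourier coefficients recalls Raz (2016) and Hosseini, Lovett and Yaroslavtsev (2019). To our knowledge, two things are new: the comparison of adjacent levels in Lemma 2, which gives the sharp exponent, and the reductions from unrestricted policies.

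## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $A'$ for the transpose, and $P_E$ for the orthogonal projection onto a subspace $E$.

### 2.1 Online setting with bounded memory

We use the model of Besbes et al. (2021). A unit vector $c^\star\in\mathbb R^d$ is unknown. In period $t$, the decision-maker receives a compact set $\mathcal X_t$ of diameter at most one and a $1$-Lipschitz map $f_t$ into $\mathbb R^d$. It chooses $x_t\in\mathcal X_t$ and then observes some $x_t^\star\in\arg\min_{x\in\mathcal X_t}f_t(x)'c^\star$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big)'c^\star .$$

**Definition 1 (Policy with $S$ bits).** The policy enters period $t$ in a state $s_t\in\{0,1\}^S$, with $s_1$ fixed. The action $x_t$ is a measurable function of $(t,s_t,\mathcal X_t,f_t)$. The next state is a measurable function of these and $x_t^\star$. In a *randomized* policy, both functions may also read a random seed, which does not count as memory.

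Time and workspace within a period are unlimited, and the policy may depend on $d$ and $T$.

Our lower bounds take $f_t$ to be the identity and use only the sets
$$\mathcal X(v)=\{-v/2,\;v/2\},\qquad \|v\|\le1 .$$
For $v\ne0$, let $h_{t,s}(v)=1$ if the policy, in state $s$ at period $t$, chooses $-v/2$ from $\mathcal X(v)$. Let $h_{t,s}(v)=-1$ otherwise, and put $h_{t,s}(0)=0$. Since $\mathcal X(v)=\mathcal X(-v)$, the function $h_{t,s}$ is odd. If $v'c^\star>0$ and $h_{t,s}(v)=-1$, the policy loses $v'c^\star$.

### 2.2 Two benchmarks

The following policies are the Perceptron (Novikoff, 1962) and the second-order Perceptron (Cesa-Bianchi, Conconi and Gentile, 2005; Sakaue, 2026a). We include a proof only to count bits.

**Proposition 1 (Upper bounds in bits).** *There is a deterministic policy with $O(d\ln(2dT))$ bits and $\mathcal R_T\le2\sqrt T+1$. There is another with $O(d^2\ln(2dT))$ bits and $\mathcal R_T=O(d\ln(2T))$.*

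## 3 The Probing Stream: Analysis and Intuition

### 3.1 Construction

Fix integers $p\ge1$ and $m\ge2$, and a positive multiple $k$ of $16$, such that $n:=2mk\le d$. The stream has $p$ levels and lasts $m^p$ periods. Draw the following independently:

- matrices $A_1,\dots,A_p\in\mathbb R^{d\times n}$ with i.i.d. $N(0,1/d)$ entries;
- matrices $R_{j,b}\in\mathbb R^{n\times k}$ with i.i.d. $N(0,1/n)$ entries, for $j\le p$ and $b\le m^{p-j+1}$.

The level-$j$ *probe* in period $t$ is
$$V_j(t)=A_jR_{j,\lceil t/m^{j-1}\rceil}.$$
Thus the level-$1$ probe changes every period, and each further level changes $m$ times more slowly. A level-$j$ *epoch* is an interval $\{im^j+1,\dots,(i+1)m^j\}$. During such an epoch, level $j$ shows $m$ probes, with $n/2$ columns in total, and the level-$(j+1)$ probe is constant.

**Definition 2 (Tracker).** An $(S,r)$-*tracker* has states $s_t\in\{0,1\}^S$, with $s_1$ fixed and $s_{t+1}$ a measurable function of $(t,s_t,V_1(t),\dots,V_p(t))$. To each pair $(t,s)$ it assigns a subspace $U_t(s)\subseteq\mathbb R^d$ of dimension at most $r$.

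The tracker wants $U_t(s_t)$ to contain a unit vector $w$ that is nearly orthogonal to all the current probes. Here is the obstacle, ignoring factors that depend on $p$. A new level-$(j+1)$ probe forces $w$ to be corrected by about $\|A_{j+1}'w\|/\sqrt m$. The correction cannot be kept orthogonal to $A_j$, because the memory is too small to hold $A_j$ and the stream shows only half of it before the probe changes again. Hence $\|A_j'w\|\gtrsim\|A_{j+1}'w\|/\sqrt m$. Each level multiplies the duration by $m$ while dividing the error by only $\sqrt m$. The next two lemmas make this precise.

### 3.2 Comparing adjacent levels

Call $(w_1,\dots,w_q)$ a *$\theta$-chain* for a matrix $B$ if
$$\|B'w_i\|<\theta\,\operatorname{dist}\big(w_i,\operatorname{span}(w_1,\dots,w_{i-1})\big)\qquad\text{for all }i\le q .$$

**Lemma 1 (Long chains are unlikely).** *Let $B\in\mathbb R^{d\times\ell}$ have i.i.d. $N(0,1/d)$ entries, and let $\mathcal W\subset\mathbb R^d$ be a fixed finite set. The probability that $\mathcal W$ contains a $\theta$-chain for $B$ of length $q$ is at most*
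$$\Big(|\mathcal W|\,(e\theta^2d/\ell)^{\ell/2}\Big)^q .$$

**Lemma 2 (Adjacent levels).** *Consider a tracker with $S\le nk/64$ and fix a period $t$. For each state $s$, fix a set $\mathcal N(s)$ of at most $e^{k/4}$ unit vectors. Put $\lambda=2\sqrt{n/k}$ and $\Gamma=360\sqrt{d/k}$. Each of the following $p+1$ inequalities holds for all $w\in\mathcal N(s_t)$ with probability at least $1-4e^{-k/32}$:*
$$\|A_1'w\|\le\lambda\|V_1(t)'w\|, \tag{1}$$
$$\|A_{j+1}'w\|\le\lambda\|V_{j+1}(t)'w\|+\Gamma\|A_j'w\|\qquad(1\le j<p), \tag{2}$$
$$\|A_p'w\|\ge\sqrt{n/(8d)} . \tag{3}$$

The difficulty in (2) is that $w$ is chosen after $V_{j+1}(t)$ has been seen, possibly for a very long time. We replay the epoch from the same initial state with exponentially many independent probes. By Lemma 1, the vectors from almost all replays lie close to one subspace of small dimension. That subspace does not depend on the next independent probe, so the probe preserves its lengths up to scaling.

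**Theorem 1 (Tracking lower bound).** *Let $r\ge1$ and $\varepsilon=(360\sqrt{d/k})^{-p}$, and assume*
$$S\le nk/64,\qquad 64\,r\ln(27/\varepsilon)\le k . \tag{4}$$
*For every $(S,r)$-tracker, with probability at least $0.99$, every period $t\le m^p$ satisfies*
$$\max_j\|V_j(t)\|\le9\quad\text{and}\quad\max_j\|V_j(t)'u\|\ge\varepsilon\|u\|\ \text{ for all }u\in U_t(s_t). \tag{5}$$

## 4 The Online Setting: Deterministic Policies

We take $c^\star$ orthogonal to all the $A_j$ and positively correlated with the first coordinate vector $e_1$. For $\tau>0$, every vector of the form $v=\tau e_1+(\text{a combination of probe columns})$ then has $v'c^\star>0$. Nature looks among these vectors for one that the policy gets wrong.

If the policy optimizes a proxy cost determined by its state, Theorem 1 provides such a vector. In general, however, $h_{t,s}$ is an arbitrary odd function. We therefore add a static hidden subspace $E_0\perp c^\star$ of dimension about $3d/4$, and let nature use its vectors too. A policy that is right on all of nature's options equals $1$ on one large convex set and $-1$ on another. A hyperplane separating the two supplies the missing vector. Lemma 1 confines that vector to a neighborhood of a subspace of dimension $\lceil S/d\rceil$, which turns the policy into a tracker.

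**Theorem 2 (Regret of deterministic policies).** *There is a universal constant $C$ with the following property. Let $p\ge1$ and $m\ge2$ be integers, and suppose*
$$d\le S\le\frac{d^2}{C\,m\,p^2\ln(mp)} . \tag{6}$$
*For every deterministic policy with $S$ bits, there are a unit vector $c^\star$ and $m^p$ two-action instances on which the policy chooses the wrong action in every period and loses at least $(Cmp)^{-p/2}$ each time.*

The cost vector in the proof satisfies $e_1'c^\star\ge1/13$. The theorem therefore applies even in the pointed case of Besbes et al. (2021), with a known cone of constant aperture.

**Corollary 1 (The memory threshold).**

(a) *For all $a\ge1$ and $\delta\in(0,1)$ there is $c>0$ such that, for all large $d$ and all $T\le d^a$, every deterministic policy with at most $d^{2-\delta}$ bits has worst-case regret at least $c\sqrt T$.*

(b) *For every $\eta\in(0,1/2)$ there is $K$ such that, if $T\ge K$ and $d\ge(\ln T)^K$, every deterministic policy with at most $d^2/(\ln T)^K$ bits has worst-case regret at least $T^{1/2-\eta}$.*

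## 5 The Online Setting: General Case

Against a randomized policy, the existence of a mistake is not enough, since nature does not know where it is. We instead draw $v$ by adding Gaussian noise to $\tau e_1$, almost all of it along $E_0$ and the current probes.

The noise removes every frequency of $h_{t,s}$ that is not nearly orthogonal to $E_0$. By Lemma 1, the surviving frequencies with significant coefficients lie near a subspace of dimension $\lceil S/d\rceil$. By Theorem 1, the probes remove the high frequencies near that subspace. What remains varies too slowly to distinguish $\tau e_1$ from $-\tau e_1$.

**Theorem 3 (Regret of randomized policies).** *For every $\eta\in(0,1/2)$ there is $K$ with the following property. If $T\ge K$ and $(\ln T)^K\le d\le T$, there is a distribution over unit cost vectors and sequences of instances with at most two actions under which every randomized policy with at most $d^2/(\ln T)^K$ bits satisfies*
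$$\mathbb E\,\mathcal R_T\ge T^{1/2-\eta}/d .$$

## 6 Consequences for Related Problems

In *online classification with margin $\gamma$*, a learner sees $v_t$ in the unit ball, predicts the sign of $v_t'c^\star$, and is then told the sign. It is promised that $|v_t'c^\star|\ge\gamma$. The Perceptron makes at most $\gamma^{-2}$ mistakes.

In the *feasibility problem with accuracy $\gamma$*, an algorithm must query a point of an unknown convex subset of the unit ball that contains a ball of radius $\gamma$. Each unsuccessful query is answered with a separating hyperplane, whose choice may depend on the period. Gradient descent needs $O(\gamma^{-2})$ queries. In both problems, memory is counted as in Definition 1.

**Corollary 2 (Perceptron and gradient descent).** *Consider either of the following regimes.*

(a) *The constants $a\ge1$ and $\delta\in(0,1)$ are fixed, $d$ is large, $d^{-a}\le\gamma\le1$, $S\le d^{2-\delta}$, and $M=\lfloor c\gamma^{-2}\rfloor$ for a suitable $c=c(a,\delta)>0$.*

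(b) *The constant $\eta\in(0,1)$ is fixed, $K=K(\eta)$ is large, $\gamma\le1/K$, $d\ge\ln^K(1/\gamma)$, $S\le d^2/\ln^K(1/\gamma)$, and $M=\lfloor\gamma^{-2+\eta}\rfloor$.*

*Then every deterministic online classifier with $S$ bits makes at least $M$ mistakes on some sequence with margin $\gamma$. Every randomized feasibility algorithm with $S$ bits needs more than $M$ queries, with probability at least $0.9$, on some instance with accuracy $\gamma$.*

## 7 Conclusion and further directions

Up to logarithmic factors, the memory needed to improve the exponent of gradient descent is the same as the memory needed for logarithmic regret.

Three questions remain. Theorem 3 loses a factor of $d$, and we do not know whether randomization can save any of it. Our bounds concern memory, and they do not rule out a policy that stores a matrix but reads little of it in a typical period. Finally, our separation oracle changes with time, so Corollary 2 does not settle the question of Woodworth and Srebro (2019) for a first-order oracle of one fixed convex function.

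## Appendix A: Proofs

The standard facts (F1)–(F6) are stated in Section A.1.

### Proof of Proposition 1

Both policies minimize a proxy cost $c_t$ over $f_t(\mathcal X_t)$. The difference $z_t=f_t(x_t)-f_t(x_t^\star)$ satisfies $\|z_t\|\le1$, $c_t'z_t\le0$ and $0\le z_t'c^\star\le1$. Round each coordinate of $z_t$ to an adjacent multiple of $1/(dT)$, in the direction that does not increase the inner product with $c_t$. The result $\hat z_t$ satisfies $c_t'\hat z_t\le0$ and $\|\hat z_t-z_t\|\le1/T$. Put
$$b_t=\sum_{i<t}\hat z_i,\qquad H_t=I+\sum_{i<t}\hat z_i\hat z_i'.$$
Each entry takes $O(\ln(2dT))$ bits, and $\mathcal R_T\le b_{T+1}'c^\star+1$.

The first policy stores $b_t$ and uses $c_t=b_t$. Then $\|b_{t+1}\|^2\le\|b_t\|^2+4$, which gives the first bound.

The second also stores $H_t$ and uses $c_t=H_t^{-1}b_t$. Let $\alpha=\hat z_t'H_t^{-1}\hat z_t$ and $\beta=c_t'\hat z_t\le0$. By the Sherman–Morrison formula, $b_t'H_t^{-1}b_t$ increases in period $t$ by
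$$\frac{\alpha+2\beta-\beta^2}{1+\alpha}\le\ln(1+\alpha)=\ln\frac{\det H_{t+1}}{\det H_t}.$$
Also ${c^\star}'H_{T+1}c^\star\le\mathcal R_T+4$. Cauchy–Schwarz gives $\mathcal R_T\le1+\sqrt{(\mathcal R_T+4)\,d\ln(1+4T)}$, and the second bound follows. ∎

### Proof of Lemma 1

A chain is linearly independent. Fix a linearly independent tuple from $\mathcal W$, with Gram–Schmidt basis $u_1,\dots,u_q$, and let $\rho_i$ be the distance from $w_i$ to the span of its predecessors. The vectors $B'u_i$ are independent with law $N(0,I_\ell/d)$. Given $B'u_1,\dots,B'u_{i-1}$, the vector $B'w_i$ is a fixed translate of $\rho_iB'u_i$. By (F3) and (F1), the conditional probability that $\|B'w_i\|<\theta\rho_i$ is at most
$$\mathbb P(\chi^2_\ell\le\theta^2d)\le(e\theta^2d/\ell)^{\ell/2}.$$
Multiply over $i$ and sum over the at most $|\mathcal W|^q$ tuples. ∎

### Proof of Lemma 2

**Step 1: the unseen half of $A_j$.** Fix $j\le p$ and consider the level-$j$ epoch containing $t$. The matrices $R_{j,b}$ used in it have $n/2$ columns in total. As a function of them, choose $O\in\mathbb R^{n\times(n/2)}$ with orthonormal columns orthogonal to all of those columns. Put $B=A_jO$, so that $\|B'w\|\le\|A_j'w\|$ for every $w$.

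Let $\mathcal G$ be generated by all the matrices $R_{i,b}$, the matrices $A_i$ with $i\ne j$, and $A_j(I-OO')$. By rotational invariance, $B$ has i.i.d. $N(0,1/d)$ entries and is independent of $\mathcal G$. Every probe shown during the epoch, at every level, is $\mathcal G$-measurable.

**Step 2: inequalities (1) and (3).** The matrix $R_{1,t}$ is independent of $(s_t,A_1)$. Given these, $\|V_1(t)'w\|^2$ has the law of $\|A_1'w\|^2\chi_k^2/n$. By (F1) and a union bound, (1) fails with probability at most $e^{k/4}e^{-0.3k}\le e^{-k/32}$.

For $j=p$, the epoch is the whole stream, so $s_t$ is independent of $B$. Given $s_t$, each $\|B'w\|^2$ has the law of $\chi^2_{n/2}/d$. Since $n/2\ge k$, the same estimate proves (3).

**Step 3: replaying the epoch.** Now fix $j<p$. Let $R$ be the matrix such that $V_{j+1}=A_{j+1}R$ throughout the epoch, and let $\mathcal E$ be the collection of all the other matrices that define the stream. The state $\bar s$ at the start of the epoch is a function of $\mathcal E$.

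Let $N=\lceil e^k\rceil$, and draw copies $R^1,\dots,R^N$ of $R$ independently of everything else. For a state $s$ and $i\le N$, start the epoch in state $s$, use $R^i$ in place of $R$, and run the tracker up to the start of period $t$. Let $\mathcal N^i(s)$ be the set that $\mathcal N(\cdot)$ assigns to the resulting state, and put $\mathcal W(s)=\bigcup_i\mathcal N^i(s)$.

For each fixed $s$, the set $\mathcal W(s)$ is determined by $\mathcal G$ and the copies, so it is independent of $B$. Its size is at most $Ne^{k/4}\le e^{2k}\le e^{n/2}$.

Set $\theta=\frac1{18}\sqrt{n/d}$ and $q=k/16$. With $\ell=n/2$ we have $e\theta^2d/\ell=2e/324\le e^{-4}$. By Lemma 1 and a union bound over states,
$$\mathbb P\big(\text{some }\mathcal W(s)\text{ contains a }\theta\text{-chain for }B\text{ of length }q\big)\le2^Se^{-qn/2}\le e^{-nk/64}\le e^{-k}. \tag{7}$$
The last step uses $n\ge64$. Because (7) covers all states, it covers $\bar s$, even though $\bar s$ depends on $B$.

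**Step 4: few replays find a new direction.** Start from $W_0=\{0\}$. Call replay $i$ *new* if some $w\in\mathcal N^i(\bar s)$ satisfies
$$\|A_j'w\|<\theta\operatorname{dist}(w,W_{i-1}).$$
In that case, let $W_i$ be spanned by $W_{i-1}$ and the first such $w$. Otherwise let $W_i=W_{i-1}$.

The added vectors form a $\theta$-chain for $B$. By (7), the event $\mathcal D$ that at least $q$ replays are new has probability at most $e^{-k}$. Moreover, $\sum_i\mathbb P(i\text{ is new and }\mathcal D\text{ fails})\le q$. Hence there is a deterministic index $i$ with
$$\mathbb P(i\text{ is new, or }\mathcal D)\le q/N+e^{-k}\le e^{-k/32}. \tag{8}$$

**Step 5: inequality (2).** Fix this $i$. The subspace $A_{j+1}'W_{i-1}\subseteq\mathbb R^n$ is a function of $(\mathcal E,R^1,\dots,R^{i-1})$, so it is independent of $R^i$. Whenever its dimension is at most $q$, (F2) with $x=\sqrt k/4$ shows that, with conditional probability at least $1-e^{-k/32}$,
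$$\|A_{j+1}'u\|\le\lambda\|(A_{j+1}R^i)'u\|\qquad\text{for all }u\in W_{i-1}. \tag{9}$$
By (F2), each of the bounds $\|A_{j+1}\|\le3$ and $\|R^i\|\le3$ fails with probability at most $e^{-k/32}$. Together with (8), it follows that with probability at least $1-4e^{-k/32}$, these two bounds hold, (9) holds, and replay $i$ is not new.

On this event, each $w\in\mathcal N^i(\bar s)$ can be written as $u+z$ with $u\in W_{i-1}$ and $\|z\|\le\|A_j'w\|/\theta$. Since $\lambda\ge4$,
$$\|A_{j+1}'w\|\le\lambda\big(\|(A_{j+1}R^i)'w\|+9\|z\|\big)+3\|z\|\le\lambda\|(A_{j+1}R^i)'w\|+\frac{10\lambda}{\theta}\|A_j'w\|.$$
Here $10\lambda/\theta=\Gamma$. Whether the resulting inequality holds for all $w\in\mathcal N^i(\bar s)$ depends only on $(\mathcal E,R^i)$, which has the same law as $(\mathcal E,R)$. This proves (2). ∎

### Proof of Theorem 1

For each $t$, apply Lemma 2 with $\mathcal N(s)$ an $(\varepsilon/9)$-net of the unit sphere of $U_t(s)$. By (F4) and (4), its size is at most $(27/\varepsilon)^r\le e^{k/4}$. Require also that every $A_j$ and every $R_{j,b}$ have norm at most $3$. By Lemma 2, (F2) and (4), the total failure probability is at most
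$$10p\,m^pe^{-k/32}\le10p\,m^p\varepsilon^2\le10p\,(2\cdot360^2)^{-p}\le0.01,$$
where we used $d/k\ge2m$.

Suppose nothing fails. Then $\|V_j(t)\|\le9$ for all $j$ and $t$. For a net point $w$, put $\mu=\max_j\|V_j(t)'w\|$. Inequalities (1)–(3) give
$$\sqrt{n/(8d)}\le\|A_p'w\|\le\lambda\mu(1+\Gamma+\dots+\Gamma^{p-1})\le2\lambda\Gamma^{p-1}\mu .$$
Hence $\mu\ge\frac{360}{8\sqrt2}\Gamma^{-p}\ge2\varepsilon$. Passing from the net to an arbitrary unit vector of $U_t(s_t)$ loses at most $9\cdot\varepsilon/9=\varepsilon$. ∎

### Proof of Theorem 2

**Step 1: parameters and the cost vector.** Condition (6) implies $d\ge Cmp^2\ln(mp)$. Set
$$k=16\lfloor d/(256mp)\rfloor,\qquad r=\lceil S/d\rceil\le2S/d .$$
For large $C$ we have $k\ge d/(32mp)$ and $pn\le d/8$. Thus $\varepsilon\ge(32\cdot360^2mp)^{-p/2}$, and $\ln(27/\varepsilon)=O(p\ln(mp))$ with a constant independent of $C$. Both parts of (4) now follow from (6) when $C$ is large.

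Independently of the stream, draw $A_0\in\mathbb R^{d\times n_0}$ with i.i.d. $N(0,1/d)$ entries, where $n_0=\lceil3d/4\rceil$. Let $E_0$ be its column space. Let $F$ be the orthogonal complement of the columns of $A_0,\dots,A_p$, and put
$$c^\star=P_Fe_1/\|P_Fe_1\| .$$
The subspace $F$ is uniformly distributed and has dimension at least $d/10$. By (F5), $e_1'c^\star\ge1/13$ with probability at least $0.99$.

Set $\kappa=10^{-4}$ and $\tau=\kappa\varepsilon/200$. Let $\mathcal L$ be the finite set of points of $\lceil26\sqrt d/\tau\rceil^{-1}\mathbb Z^d$ in the unit ball. Say that a point is *near* a set if it is within distance $\tau/26$ of it. Every point of norm at most $3/4$ has a point of $\mathcal L$ near it. For a subspace $E$, write $\mathbb B(E)=\{z\in E:\|z\|\le1/2\}$.

**Step 2: a subspace for each state.** Call $(t,s)$ *flat* if there is an $n_0$-dimensional subspace $E$ such that $h_{t,s}=1$ at all points of $\mathcal L$ near $\tau e_1+\mathbb B(E)$. For each flat pair, fix one such subspace $E_{t,s}$. This choice depends only on the policy.

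For a flat pair, consider the restriction of $P_{E_0}$ to $E_{t,s}^\perp$. Let $U_t(s)$ be the span of its right singular vectors with singular value at most $\kappa$. For other pairs, let $U_t(s)=\{0\}$. We claim that, with probability at least $0.99$ over $A_0$, all these subspaces have dimension at most $r$.

Fix a $\kappa$-net of the unit sphere of $E_{t,s}^\perp$ of size at most $(3/\kappa)^{d/4}$. Suppose $\|A_0\|\le3$ and $\dim U_t(s)>r$. For $i=1,\dots,r+1$, choose a unit vector of $U_t(s)$ orthogonal to $w_1,\dots,w_{i-1}$, and let $w_i$ be a net point within $\kappa$ of it. Then $w_i$ is at distance at least $1-\kappa$ from the span of its predecessors, and
$$\|A_0'w_i\|\le3\|P_{E_0}w_i\|\le6\kappa .$$
So the net contains a $9\kappa$-chain for $A_0$ of length $r+1$. By Lemma 1, this has probability at most
$$\big((3/\kappa)^{1/4}(18\kappa)^{3/4}\big)^{d(r+1)}\le e^{-d(r+1)} .$$
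There are at most $m^p2^S$ pairs. The claim therefore fails with probability at most $m^pe^{-d}+e^{-d/2}\le0.01$.

**Step 3: nature's strategy.** Let $Y_t$ be the span of $E_0$ and the columns of $V_1(t),\dots,V_p(t)$. The *candidates* in period $t$ are the points of $\mathcal L$ near $\tau e_1+Y_t$. Nature lets $v_t$ be the first candidate, in a fixed order, with $h_{t,s_t}(v_t)=-1$. If there is none, it sets $v_t=0$. It presents $\mathcal X(v_t)$ and reports $-v_t/2$.

Given $A_0$, the state $s_{t+1}$ is a function of $t$, $s_t$ and the current probes. For every $A_0$ satisfying the claim of Step 2, we therefore have an $(S,r)$-tracker. By Theorem 1, there is a realization in which (5) holds in all periods and $e_1'c^\star\ge1/13$. Fix it. Since $c^\star\perp Y_t$, every candidate $v$ satisfies
$$v'c^\star\ge\tau/13-\tau/26=\tau/26 . \tag{10}$$
In particular, candidates are nonzero and every reported action is optimal.

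**Step 4: a mistake is always available.** Suppose that $h_{t,s_t}=1$ on all candidates of some period $t$. Then $(t,s_t)$ is flat, as witnessed by $E_0$. Write $E=E_{t,s_t}$.

The sets $\tau e_1+Y_t$ and $-\tau e_1+\mathbb B(E)$ are disjoint. Otherwise, take $v\in\mathcal L$ near a common point. Then $h_{t,s_t}(v)=1$ because $v$ is a candidate, and $h_{t,s_t}(-v)=1$ by the choice of $E$. This contradicts oddness.

Hence $2\tau e_1$ lies outside the closed convex set $Y_t+\mathbb B(E)$. A separating hyperplane gives a unit vector $w$ with
$$w\perp Y_t,\qquad\tfrac12\|P_Ew\|\le2\tau .$$
Let $\bar w=w-P_Ew$. Since $w\perp E_0$, we have $\|P_{E_0}\bar w\|\le4\tau$. If $u$ is the projection of $\bar w$ onto $U_t(s_t)$, the singular value decomposition gives $\|\bar w-u\|\le4\tau/\kappa$. Thus $\|w-u\|\le8\tau/\kappa=0.04\,\varepsilon$.

It follows that $\|u\|\ge1/2$. Since $V_j(t)'w=0$, we also have $\|V_j(t)'u\|\le0.36\,\varepsilon$ for every $j$. This contradicts (5).

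The policy therefore errs in every period. By (10), each error costs at least $\tau/26$, which is at least $(Cmp)^{-p/2}$ for large $C$. ∎

### Proof of Corollary 1

A policy with fewer bits is also a policy with more bits, and spare periods can be filled with one-action instances. So Theorem 2 gives regret at least $(m/(Cp))^{p/2}$ whenever $m^p\le T$ and (6) holds.

For (a), take $S=\lfloor d^{2-\delta}\rfloor$, $p=\lceil2a/\delta\rceil$ and $m=\lfloor T^{1/p}\rfloor\le d^{\delta/2}$. If $m\ge2$, then (6) holds for large $d$, and the regret is at least $(2Cp)^{-p/2}\sqrt T$. If $m=1$, then $T<2^p$, and the single instance $\mathcal X(e_1)$ with $c^\star=\pm e_1$ forces regret $1\ge2^{-p/2}\sqrt T$.

For (b), take $S=\lfloor d^2/(\ln T)^K\rfloor$, $m=\lceil(\ln T)^{1/\eta}\rceil$ and $p=\lfloor\ln T/\ln m\rfloor$. For large $K$, condition (6) holds and $Cp\le\ln T\le m^\eta$. The regret is at least $(T/m)^{(1-\eta)/2}\ge T^{1/2-\eta}$. ∎

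### Proof of Theorem 3

Write $L=\ln T$ and $S=\lfloor d^2/L^K\rfloor$. Throughout, $K$ is large in terms of $\eta$, and hence so is $L$. The distribution below does not depend on the policy, so we may fix the policy's seed.

**Step 1: the distribution.** Set
$$m=\lceil L^{3/\eta}\rceil,\quad p=\Big\lfloor\frac L{\ln m}\Big\rfloor,\quad D=\Big\lfloor\frac d{5L}\Big\rfloor,\quad k=16\Big\lfloor\frac D{64mp}\Big\rfloor,\quad r=\lceil S/d\rceil .$$
Then $T/m\le m^p\le T$, $pn\le D/2$ and $k\ge d/(80mL^2)$. Therefore $360^2d/k\le mL^3\le m^{1+\eta}$, and
$$\varepsilon\ge T^{-(1+\eta)/2}. \tag{11}$$
Condition (4) holds for large $K$.

Draw the stream. Define $A_0$, $E_0$, $F$ and $c^\star$ as in the proof of Theorem 2, now with $n_0=d-D\ge3d/4$. Put
$$\tau=\frac{\varepsilon}{L^{12}\sqrt d}\ge T^{-2},\qquad\sigma=T^{-5}.$$
With independent standard Gaussian vectors $g_{t,0},\dots,g_{t,p+1}$, let
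$$y_t=\tau e_1+\zeta_t,\qquad\zeta_t=P_{E_0}g_{t,0}+\sum_{j=1}^pV_j(t)g_{t,j}+\sigma g_{t,p+1}.$$
For $t\le m^p$, the instance is $\mathcal X(v_t)$ with $v_t=y_t/\|y_t\|$. Later instances have one action.

Since $\dim F\ge D/2$, (F5) gives $e_1'c^\star\ge1/L$ with probability at least $0.995$. Moreover, $\zeta_t'c^\star\sim N(0,\sigma^2)$. By Chebyshev's inequality, $|\zeta_t'c^\star|\le T^{-4}$ for all $t$ with probability at least $1-1/T$. Hence, with probability at least $0.99$,
$$y_t'c^\star\ge\tau/(2L)\qquad\text{for all }t\le m^p. \tag{12}$$
We analyze the run in which the reported action is always $-v_t/2$, and write $s_t$ for its states. On the event (12), this is the true run.

**Step 2: a subspace for each state.** Extend $h_{t,s}$ from the unit sphere to an odd function $\bar h_{t,s}(y)=h_{t,s}(y/\|y\|)$, with $\bar h_{t,s}(0)=0$. Let $H_{t,s}$ be the periodic function that agrees with $\bar h_{t,s}$ on the cube $[-L^2/2,L^2/2)^d$. Its Fourier coefficients $\hat H_{t,s}(\xi)$ are indexed by $\xi\in(2\pi/L^2)\mathbb Z^d$, and their squared moduli sum to at most one.

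Call $\xi$ *heavy* for $(t,s)$ if $|\hat H_{t,s}(\xi)|\ge L^{-3d}$. There are at most $L^{6d}$ heavy frequencies, and they do not depend on $A_0$. By Lemma 1, the probability that they contain an $L^{-10}$-chain for $A_0$ of length $r+1$ is at most
$$\big(L^{6d}(4L^{-20})^{3d/8}\big)^{r+1}\le e^{-d(r+1)} .$$
Thus, with probability at least $1-Te^{-d}-e^{-d/2}\ge0.99$, we have $\|A_0\|\le3$ and no pair $(t,s)$ has such a chain. Call such an $A_0$ *good*.

Put $\rho=L\sqrt d$ and $b=3L^{10}\rho$. For good $A_0$, consider the heavy frequencies with $\|P_{E_0}\xi\|\le\rho$. Select among them greedily, each time taking one at distance more than $b$ from the span of those already selected. The selected frequencies form an $L^{-10}$-chain, because $\|A_0'\xi\|\le3\rho$. Their span $U_t(s)$ therefore has dimension at most $r$, and
$$\xi\text{ heavy and }\|P_{E_0}\xi\|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(\xi,U_t(s))\le b. \tag{13}$$

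Given a good $A_0$ and all the vectors $g_{t,j}$, the run is an $(S,r)$-tracker. Fix $t\le m^p$, and let $\mathcal A_t$ be the event that $A_0$ is good and (5) holds in period $t$. By Theorem 1, $\mathbb P(\mathcal A_t)\ge0.98$. This event is determined by the matrices and by the Gaussian vectors of periods before $t$.

In Steps 3 and 4 we condition on these variables, assume $\mathcal A_t$, and drop the subscripts $t$ and $s_t$. Then $\zeta\sim N(0,\Sigma)$, where
$$\Sigma=\Sigma_0+\sum_jV_jV_j',\qquad\Sigma_0=P_{E_0}+\sigma^2I,\qquad\|\Sigma\|\le2+81p\le83L .$$

**Step 3: only low frequencies matter.** Let $\varphi(\xi)=\exp(-\xi'\Sigma\xi/2)$. If $u\in[-\pi/L^2,\pi/L^2]^d$, then $(\xi+u)'\Sigma_0(\xi+u)\le2\xi'\Sigma\xi+d$. Integrating over these cells gives
$$\sum_\xi\varphi(\xi)\le e^{d/4}\Big(\frac{L^2}{2\pi}\Big)^d\int_{\mathbb R^d}e^{-x'\Sigma_0x/4}\,dx\le L^{2d}\sigma^{-D}\le(eL^2)^d .$$
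Here we used $\det\Sigma_0\ge\sigma^{2D}$ and $5LD\le d$. Consequently
$$G(z):=\mathbb E\,H(z+\zeta)=\sum_\xi\hat H(\xi)\varphi(\xi)e^{i\xi'z}$$
for every $z$, with absolute convergence.

The frequencies that are not heavy contribute at most $L^{-3d}(eL^2)^d\le0.01$ in absolute value. The heavy frequencies with $\varphi(\xi)\le L^{-7d}$ contribute at most $L^{-d}\le0.01$. Let $G_0$ be the finite sum of the remaining terms. Then $|G-G_0|\le0.02$ and $|G_0|\le1.02$ everywhere.

A frequency $\xi$ of $G_0$ is heavy and satisfies $\xi'\Sigma\xi\le14d\ln L\le\rho^2$. So $\|P_{E_0}\xi\|\le\rho$, and $\|V_j'\xi\|\le\rho$ for all $j$. By (13), some $u\in U_t(s_t)$ is within $b$ of $\xi$. By (5), $\varepsilon\|u\|\le\rho+9b$. Hence
$$\tau\|\xi\|\le11\,b\,\tau/\varepsilon=33/L\le0.01 .$$

**Step 4: the policy errs with constant probability.** Apply (F6) to $x\mapsto G_0(xe_1)$. It gives
$$|G(\tau e_1)-G(-\tau e_1)|\le0.04+2(0.01)(1.02)\le0.07 .$$
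Each coordinate of $\zeta$ has variance at most $83L$, and $d\le e^L$. So each of $\pm\tau e_1+\zeta$ leaves the cube with probability at most $0.01$. Therefore $G(\pm\tau e_1)$ is within $0.02$ of $\mathbb E\,\bar h(\pm\tau e_1+\zeta)$.

These two expectations are opposite, since $\bar h$ is odd and $\zeta$ is symmetric. It follows that $|\mathbb E\,\bar h(y_t)|\le0.06$. The policy thus chooses $v_t/2$ with conditional probability at least $0.47$. By Markov's inequality, $\|y_t\|\le L\sqrt d$ with conditional probability at least $0.99$.

**Step 5: the regret.** Now remove the conditioning. With probability at least $0.98\cdot0.46-0.01\ge0.4$, the event (12) holds, the policy errs in period $t$, and $\|y_t\|\le L\sqrt d$. The loss is then at least $\tau/(2L^2\sqrt d)=\varepsilon/(2L^{14}d)$. Losses are nonnegative, so (11) gives
$$\mathbb E\,\mathcal R_T\ge\frac Tm\cdot\frac{\varepsilon}{5L^{14}d}\ge\frac{T^{1/2-\eta/2}}{5mL^{14}d}\ge\frac{T^{1/2-\eta}}d .\qquad∎$$

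### Proof of Corollary 2

**Step 1: parameters.** Increase $S$ to the largest value allowed. We find $m$ and $p$ that satisfy (6), $(Cmp)^{-p/2}\ge\gamma$ and $m^p\ge M$.

In regime (a), take $p=\lceil4a/\delta\rceil$, $m=\lfloor\gamma^{-2/p}/(Cp)\rfloor\le d^{\delta/2}$ and $c=(2Cp)^{-p}$. If $m\ge2$, all three requirements hold for large $d$. Otherwise $M=0$ and there is nothing to prove.

In regime (b), take $m=\lceil\ln^{4/\eta}(1/\gamma)\rceil$ and the largest $p$ with $(Cmp)^{-p/2}\ge\gamma$. For large $K$, condition (6) holds and $C(p+1)\le\ln(1/\gamma)\le m^{\eta/4}$. Maximality of $p$ gives $m^{(1+\eta/4)(p+1)}>\gamma^{-2}$. Hence $m^p\ge\gamma^{-2+\eta/2}/m\ge M$.

**Step 2: classification.** A classifier defines a policy with the same memory. Given $\mathcal X(v)$, let $\tilde v$ be whichever of $\pm v$ has a positive first nonzero coordinate. Pass $\tilde v$ to the classifier, and choose $-\tilde v/2$ exactly when it predicts a positive sign. The optimal action reveals the label. Theorem 2 then yields $m^p$ mistakes with margin at least $\gamma$.

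**Step 3: feasibility.** Use the stream and the vector $c^\star$ from the proof of Theorem 2, where $\gamma\le\tau/26\le\varepsilon/500$. Let $Q$ be the ball of radius $\gamma$ around $c^\star/2$. Answer a query $w$ in period $t$ with a normal vector $g$ chosen as follows:

- if $e_1'w<1/40$, let $g=-e_1$;
- otherwise, let $g=V_j(t)V_j(t)'w/\|V_j(t)'w\|$, where $j$ maximizes $\|V_j(t)'w\|$, and let $g=0$ if this maximum is zero.

For a fixed seed, the algorithm is an $(S,1)$-tracker whose subspace is spanned by its query. With probability at least $0.98$, (5) holds in all periods and $e_1'c^\star\ge1/13$.

On this event, every reply strictly separates $w$ from $Q$. In the first case, each $z\in Q$ has $e_1'z\ge1/26-\gamma>1/40$. In the second case, $\|w\|\ge1/40$ and $g\perp c^\star$, so $g'w\ge\varepsilon/40>9\gamma\ge g'z$ for each $z\in Q$.

Replace every invalid reply by a valid one. This produces a legitimate oracle and does not change the run on the event above. Averaging over the instance gives one on which the first $m^p$ queries all miss $Q$ with probability at least $0.9$. ∎

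### A.1 Auxiliary Results

**(F1) Chi-square tails.** For $0<x\le1$, the Chernoff bound gives $\mathbb P(\chi_\ell^2\le x\ell)\le(xe^{1-x})^{\ell/2}$. Hence this probability is at most $(ex)^{\ell/2}$ for every $x>0$, and at most $e^{-0.3\ell}$ for $x=1/4$. Also $\mathbb P(\chi_\ell^2\ge4\ell)\le e^{-\ell/2}$.

**(F2) Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). Let $G$ be an $a\times b$ matrix with i.i.d. $N(0,1)$ entries, where $a\ge b$, and let $x\ge0$. Each of the events $s_{\max}(G)>\sqrt a+\sqrt b+x$ and $s_{\min}(G)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$. In particular, $\mathbb P(\|G\|>3\sqrt a)\le e^{-a/2}$.

**(F3) Anderson's inequality** (Anderson, 1955). Among balls of a given radius, a centered Gaussian measure gives the most mass to the one centered at the origin.

**(F4) Nets.** For $0<x\le1$, the unit sphere of an $r$-dimensional subspace contains an $x$-net of size at most $(3/x)^r$.

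**(F5) Random projections.** If $F\subseteq\mathbb R^d$ is a uniformly random subspace of dimension $f$, then $\|P_Fe_1\|^2\ge f/(16d)$ with probability at least $1-2e^{-0.3f}$. This follows from (F1), since $\|P_Fe_1\|^2$ has the law of $\sum_{i\le f}g_i^2/\sum_{i\le d}g_i^2$ for a standard Gaussian vector $g$.

**(F6) Bernstein's inequality** (Boas, 1954, Chapter 11). If $g(x)=\sum_j a_je^{i\omega_jx}$ is a finite sum with real frequencies $|\omega_j|\le\Omega$, then $|g(x)-g(y)|\le\Omega\,|x-y|\sup_{\mathbb R}|g|$ for all real $x$ and $y$.
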